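# Random Scaling Inference for Inequality- and Cone-Constrained Stochastic Optimization without Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random scaling turns the averaged iterates of Adaptive Inexact Stochastic Sequential Quadratic Programming (AI-SSQP) into confidence intervals without estimating a covariance matrix. Du, Zhu, Wu and Na proved its validity for equality constraints and left inequality constraints open. Existing online inference for inequalities assumes strict complementarity, without which even the offline $M$-estimator is not asymptotically normal. We extend AI-SSQP to inequality and conic constraints and prove that random scaling keeps the same pivotal limit, *whether or not strict complementarity holds*. At a degenerate solution of a nonlinear program, the working set of the method never settles. The averaged iterates nevertheless obey a centered Gaussian functional limit theorem, with a covariance determined by the invariant law of a diffusion with discontinuous coefficients. The results need only finite variance and hold conditionally on convergence. The sketching solver has to be debiased: with a fixed number of sketching steps, even $\sqrt t$-consistency can fail. We also give an interval that keeps its coverage under local perturbations of the data distribution.

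## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\ f(x)=\mathbb E_{\xi\sim\mathcal P}[F(x;\xi)]\quad\text{s.t.}\quad c(x)\in\mathcal C,\tag{1}$$
where $\mathcal C\subset\mathbb R^m$ is closed and convex, and $f,c$ are smooth but possibly nonconvex. The choice $\mathcal C=\{0\}$ gives equality constraints. The choice $\mathcal C=\{0\}^{m_1}\times(-\infty,0]^{m_2}$ gives a *nonlinear program*, as in shape-restricted regression or portfolio selection without short sales. Semidefinite constraints arise in covariance modeling.

Let $\Pi$ be the projection onto $\mathcal C$ and $G=\nabla c$ the constraint Jacobian. For a local solution $x^\star$ with multiplier $\lambda^\star$, put $y^\star=c(x^\star)+\lambda^\star$. The KKT conditions say that $z^\star=(x^\star,y^\star)$ is a root of
$$\Phi(x,y)=\big(\nabla f(x)+G(x)^\top(y-\Pi(y)),\ \ c(x)-\Pi(y)\big).\tag{2}$$
Our aim is online inference for $z^\star$. In a nonlinear program, $y_j^\star$ is the multiplier if constraint $j$ is active, and the constraint value otherwise. An inequality with $y_j^\star=0$ is *weakly active*, and *strict complementarity* means that there is none. Strict complementarity fails in ordinary situations. In a correctly specified model $\nabla f(x^\star)=0$, so every inequality that binds at the true parameter is weakly active.

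The offline $M$-estimator replaces $f$ by a sample average. It is asymptotically normal under strict complementarity. Otherwise its limit is a nonlinear function of a Gaussian vector [28], and offline confidence intervals require special constructions [18].

Online, asymptotic normality with inequality constraints is known for Riemannian and projected stochastic gradient methods [7, 4] and for stochastic SQP with gradient averaging [11]. These results assume strict complementarity, which makes the problem locally equality constrained.

For equality constraints, Na and Mahoney [23] introduced AI-SSQP, which solves each Newton system by sketching. Du, Zhu, Wu and Na [5] studied its averaged iterates. With
$$\bar z_t=\frac1t\sum_{i=0}^{t-1}z_i,\qquad V_t=\frac1{t^2}\sum_{i=1}^t i^2(\bar z_i-\bar z_t)(\bar z_i-\bar z_t)^\top,$$
their main theorem states that, for $\mathcal C=\{0\}$ and nondegenerate directions $w$,
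$$\frac{\sqrt t\,w^\top(\bar z_t-z^\star)}{\sqrt{w^\top V_tw}}\ \xrightarrow{d}\ \frac{W_1(1)}{\sqrt{\int_0^1(W_1(r)-rW_1(1))^2\,dr}}.\tag{3}$$
They name inequality constraints as their first direction for future work. Later papers treat accelerated sketching [6], derivative-free oracles [34], and the removal of the sketching variance in unconstrained problems [33].

We prove (3) for Problem (1). The result improves on [5] in four ways.

**(i)** It covers nonlinear programs with any number of weakly active constraints. No threshold or active-set identification is used, the critical values are unchanged, and the expected cost per iteration remains $O((d+m)^2)$.

**(ii)** It covers conic constraints, including semidefinite ones, again without strict complementarity. Here we perturb the linearization point by a vanishing random amount.

**(iii)** For equality constraints, it applies to the algorithm of [5] under weaker hypotheses. Two moments replace $2+\delta$, any number of sketching steps is allowed, and the iterates need not be bounded or converge with probability one.

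**(iv)** For nonlinear programs, the same run yields an interval of length $O_p(t^{-1/2})$ that stays valid under $t^{-1/2}$-perturbations of $\mathcal P$, which can change the active set.

The mechanism is as follows. Although $\Phi$ has a kink at $z^\star$, an unbiased Newton step has mean $-(z-z^\star)$ to first order on every side of the kink. The nonsmoothness therefore affects only the conditional variance of the step. Our main task is to show that the time average of this variance has a deterministic limit.

**Related work on nonsmooth problems and self-normalization.** The pivot in (3) comes from [16]. It was brought to Polyak–Juditsky averaging [24] in [20]. Equation (2) is a normal map [27], and our step is a damped semismooth Newton, or primal-dual active set, step [13]. The convergence of stochastic semismooth Newton methods is studied in [22, 8]. Debiasing by random truncation is a known device [26], applied to conjugate gradients in [25].

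Luedtke and van der Laan [21] used a martingale with predictable nuisance choices to obtain normal limits for a different nonregular parameter. They standardize each term by an estimated variance, whereas we prove that the variance stabilizes by itself. That proof adapts the empirical-measure method of Lamberton and Pagès [19] and uses the uniqueness theorem of Bass and Pardoux [2]. Controlling the time spent near discontinuities is also the key step in [17]. Conditioning on convergence is customary in stochastic approximation; see [10].

Finally, one could freeze a working set by thresholding [9]. This needs a tuning sequence and samples only one face of the feasible set, whereas (iv) uses all adjacent faces.

### 1.1 Organization and notation

Section 2 describes the method. Sections 3 and 4 give the limit theorems and the inference procedures. Section 5 works out an example and Section 6 concludes. Proofs are in the appendices.

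We write $n=d+m$, $\mathcal L(x,\lambda)=f(x)+\lambda^\top c(x)$, $G^\star=G(x^\star)$, $H^\star=\nabla_x^2\mathcal L(x^\star,\lambda^\star)$ and $\omega_t=z_t-z^\star$. Norms are Euclidean or spectral. $W_k$ is standard Brownian motion in $\mathbb R^k$, and $\Rightarrow$ is weak convergence in the Skorokhod space on $[0,1]$. The history through iteration $t$ is $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. The constant $C$ may change from line to line.

## 2 Adaptive Inexact Stochastic SQP for General Constraints

Fix a Borel map $y\mapsto D(y)$ such that $D(y)$ is a limit of Jacobians of $\Pi$ at points tending to $y$. Then $D(y)$ is symmetric and $0\preceq D(y)\preceq I$. For a nonlinear program we take $D(y)$ diagonal, with $D(y)_{jj}=1$ if $j$ is an inequality and $y_j<0$, and $D(y)_{jj}=0$ otherwise. The random variables drawn in Steps 1 and 2 are independent of each other and of the past.

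**• Step 1: Linearize the projection and estimate derivatives.** Given a radius $\delta_t\ge0$, draw $u_t$ uniformly from the unit ball of $\mathbb R^m$ and set
$$y_t^\circ=y_t+\delta_tu_t,\quad D_t=D(y_t^\circ),\quad s_t=\Pi(y_t^\circ)+D_t(y_t-y_t^\circ),\quad\lambda_t=y_t-s_t.$$
For nonlinear programs we use $\delta_t=0$. Draw $\xi_t\sim\mathcal P$ and put
$$\bar\Phi_t=\begin{pmatrix}\nabla F(x_t;\xi_t)+G(x_t)^\top\lambda_t\\ c(x_t)-s_t\end{pmatrix},\qquad \hat B_t=\frac1t\sum_{i<t}\Big\{\nabla^2F(x_i;\xi_i)+\sum_j[\lambda_i]_j\nabla^2c_j(x_i)\Big\},$$
with $\hat B_0$ arbitrary. Let $B_t=\hat B_t+\Delta_t$, where $\Delta_t$ is an $\mathcal F_{t-1}$-measurable regularization, possibly zero.

**• Step 2: Solve the Newton system inexactly.** The system is
$$K_tq=-\bar\Phi_t,\qquad K_t=\begin{pmatrix}B_t&G(x_t)^\top(I-D_t)\\ G(x_t)&-D_t\end{pmatrix}.\tag{4}$$
For a nonlinear program, this is the SQP subproblem that imposes the *working set* $A_t=\{j:[D_t]_{jj}=0\}$ as equalities. With i.i.d. sketches $S_j\sim S$ and $q^{(0)}=0$, sketch-and-project [12] computes
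$$q^{(j)}=q^{(j-1)}-K_t^\top S_j(S_j^\top K_tK_t^\top S_j)^\dagger S_j^\top(K_tq^{(j-1)}+\bar\Phi_t).$$
Fix an integer $\tau\ge1$. We consider three solvers.

- The *exact* solver returns $q_t=-K_t^\dagger\bar\Phi_t$.
- The *truncated* solver returns $q_t=q^{(\tau)}$.
- The *debiased* solver draws an integer $N$ with $\mathbb P(N\ge j)=\ell_j:=\min\{1,\tau^2/j^2\}$ and returns $q_t=\sum_{j=1}^N(q^{(j)}-q^{(j-1)})/\ell_j$.

We call the exact and debiased solvers *unbiased*.

**• Step 3: Update with an adaptive stepsize.** Set $z_{t+1}=z_t+\bar\alpha_tq_t$, where $\bar\alpha_t\in[\beta_t,\beta_t+\chi_t]$ is any $\mathcal F_t$-measurable stepsize. As in [5],
$$\beta_t=\frac{c_\beta}{(t+1)^{\beta}},\quad\chi_t=\frac{c_\chi}{(t+1)^{\chi}},\qquad c_\beta>0,\quad c_\chi\ge0,\quad\tfrac12<\beta<1,\quad\chi>\beta+\tfrac12.$$
The radius is either $\delta_t\equiv0$ or
$$\delta_t=c_\delta(t+1)^{-\delta},\qquad c_\delta>0,\quad\tfrac14<\delta<\tfrac\beta2.\tag{5}$$

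**Remark 2.1.** If $\mathcal C=\{0\}$, then $\Pi=0$, $D=0$ and $y=\lambda$, and the truncated solver gives exactly the algorithm of [5, 23]. The debiased solver takes $\mathbb EN\le2\tau$ steps on average. For a nonlinear program with coordinate sketches and $\tau=O(n)$, an iteration costs $O(n^2)$ expected operations beyond derivative evaluations, and no matrix is inverted.

## 3 Asymptotic Normality of the Averaged Iterates

### 3.1 Assumptions and preliminary results

Let $\mathcal D^\star$ be the compact set consisting of $D(y^\star)$ and all limit points of $D(y)$ as $y\to y^\star$. Define
$$K(D)=\begin{pmatrix}H^\star&G^{\star\top}(I-D)\\G^\star&-D\end{pmatrix},\qquad\mathcal E=\{z_t\to z^\star\}.$$

**Assumption 3.1.** We have $\Phi(z^\star)=0$, and $f,c$ have Lipschitz Hessians on a ball $\mathcal X$ around $x^\star$. The matrix $K(D)$ is nonsingular for all $D\in\mathcal D^\star$, and
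$$\Pi(y)-\Pi(y^\star)-D(y)(y-y^\star)=O(\|y-y^\star\|^2)\quad\text{as }y\to y^\star.\tag{6}$$

This assumption does not involve strict complementarity. For a nonlinear program, the left side of (6) vanishes near $y^\star$. Let $\mathcal J$ be the set of weakly active constraints and $k=|\mathcal J|$. Let $A^+$ consist of the equalities and the inequalities with positive multiplier. Then $\mathcal D^\star=\{D_A:A\in\mathcal A^\star\}$, where
$$\mathcal A^\star=\{A:A^+\subset A\subset A^+\cup\mathcal J\},\qquad D_A=\operatorname{diag}(\mathbf 1_{\{j\notin A\}}).$$
Suppose the active gradients are linearly independent (LICQ) and $H^\star$ is positive definite on $\ker G^\star_{A^+}$ (the strong second-order condition). If $K(D_A)(a,b)=0$, then $G_A^\star a=0$ and $a^\top H^\star a=0$. Hence $a=0$ and then $b=0$, so every $K(D_A)$ is nonsingular. Conversely, nonsingularity for $A=A^+\cup\mathcal J$ implies LICQ.

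For second-order and semidefinite cones, (6) is the strong semismoothness proved in [3, 31]. For semidefinite programs, nonsingularity follows from constraint nondegeneracy and the strong second-order sufficient condition [30]. Indeed, $K(D)^\top$ is a generalized Jacobian of the map $(\nabla_x\mathcal L,\ c-\Pi(c+\lambda))$ studied there.

**Assumption 3.2.** On $\mathcal X$, $F(\cdot;\xi)$ is twice continuously differentiable, its gradient and Hessian are unbiased, and
$$\mathbb E\|\nabla F(x^\star;\xi)\|^2+\mathbb E\sup_{x\in\mathcal X}\|\nabla^2F(x;\xi)\|^2<\infty.$$

**Assumption 3.3.** We have $\mathbb E[SS^\dagger]\succ0$. Almost surely on $\mathcal E$, $\Delta_t=0$ for all large $t$.

Coordinate and Gaussian sketches satisfy the first condition. Both conditions hold in the setting of [5].

Assumptions 3.1–3.3 are in force throughout. We assume $\mathbb P(\mathcal E)>0$ and state limits under $\mathbb P_{\mathcal E}=\mathbb P(\,\cdot\mid\mathcal E)$. A fixed number of initial iterates may come from any other adapted method. The next result shows that a consistent warm start makes $\mathbb P(\mathcal E)$ as close to one as desired.

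**Proposition 3.4.** Let $\Delta_t\equiv0$. There are constants $\nu,C>0$ such that, for all large $t_0$, on the event $\{\|\hat B_{t_0}-H^\star\|\le\nu/3\}$,
$$\mathbb P(\mathcal E\mid\mathcal F_{t_0-1})\ge1-C\big(\|\omega_{t_0}\|^2+t_0^{1-2\beta}\big).$$

### 3.2 Asymptotic normality

For a nonsingular system matrix $K$, each solver multiplies the exact solution by a random matrix $M(K)$ (Lemma A.1). Put $\Sigma^\star=\operatorname{diag}(\operatorname{cov}\nabla F(x^\star;\xi),0)$ and
$$\Xi(D)=K(D)^{-1}\Sigma^\star K(D)^{-\top},\quad\Gamma(D)=\mathbb EM(K(D)),\quad\Omega(D)=\mathbb E\big[M(K(D))\,\Xi(D)\,M(K(D))^\top\big].$$
We treat three settings. Each determines a matrix $\Gamma$ and a probability measure $\pi$ on $\mathcal D^\star$.

- **(I) No kink.** $D(\cdot)$ is constant near $y^\star$, as for equality constraints or strictly complementary nonlinear programs. Any solver is used, with $\delta_t=0$. Here $\Gamma=\Gamma(D(y^\star))$ and $\pi$ is the point mass at $D(y^\star)$.
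- **(II) Degenerate nonlinear programs.** We have $k\ge1$ and $\operatorname{cov}\nabla F(x^\star;\xi)\succ0$. An unbiased solver is used, with $\delta_t=0$. Here $\Gamma=I$, and $\pi$ gives $D_A$ the mass $\pi_A$ defined in Theorem 3.5.
- **(III) General sets.** The limit $D_0(u)=\lim_{s\downarrow0}D(y^\star+su)$ exists for almost every $u$. An unbiased solver is used, with radius (5). Here $\Gamma=I$, and $\pi$ is the law of $D_0(u)$ for $u$ uniform on the unit ball.

The limit in (III) exists whenever $D$ is semialgebraic, because a bounded semialgebraic function of one variable has one-sided limits. Such a $D$ can be chosen for every semialgebraic $\mathcal C$, including the cones above.

In setting (II), identify $\mathcal J$ with the corresponding $y$-coordinates of $z$. For $v\in\mathbb R^{\mathcal J}$ define
$$A(v)=A^+\cup\{j:v_j\ge0\},\qquad a(v)=[\Omega(D_{A(v)})]_{\mathcal J\mathcal J},\qquad L\phi=\tfrac12\operatorname{Tr}(a\nabla^2\phi)-v^\top\nabla\phi.$$
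Thus $L$ generates an Ornstein–Uhlenbeck-type process whose noise covariance depends on the orthant.

**Theorem 3.5 (Frequencies of working sets).** In setting (II), exactly one probability measure $\mu^\star$ with finite first moment satisfies $\int L\phi\,d\mu^\star=0$ for all $\phi\in C_c^2$. For every $A\in\mathcal A^\star$, in $\mathbb P_{\mathcal E}$-probability,
$$\frac1t\#\{i<t:A_i=A\}\longrightarrow\pi_A:=\mu^\star\{v:A(v)=A\}>0.$$

Each of the $2^k$ adjacent working sets is therefore used a positive fraction of the time. This switching leaves no bias at the $t^{-1/2}$ scale.

**Theorem 3.6 (Asymptotic normality).** In each of the settings (I)–(III), under $\mathbb P_{\mathcal E}$,
$$\sqrt t\,(\bar z_t-z^\star)\xrightarrow{d}\mathcal N(0,\bar\Xi^\star),\qquad\bar\Xi^\star=\Gamma^{-1}\Big(\int\Omega(D)\,\pi(dD)\Big)\Gamma^{-1}.$$

For $\mathcal C=\{0\}$ and the truncated solver, this is the covariance found in [5].

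**Proposition 3.7.**

(a) We have $\bar\Xi^\star\succeq\int\Xi\,d\pi$, with equality for the exact solver. For the debiased solver, the difference has norm at most $C\rho^\tau$, where $C$ and $\rho<1$ do not depend on $\tau$.

(b) Let $\operatorname{cov}\nabla F(x^\star;\xi)\succ0$. Then $w^\top\Xi(D)w=0$ if and only if $w=(G^{\star\top}b,-Db)$ for some $b$. In particular, for a nonlinear program in setting (I) or (II), $w^\top\bar\Xi^\star w>0$ whenever $w=(w_x,0)$ and $w_x\notin\operatorname{span}\{\nabla c_j(x^\star):j\in A^+\}$.

(c) In setting (II) with $\mathcal J=\{j\}$, let $\sigma_+^2$ and $\sigma_-^2$ be the values of $a$ on $[0,\infty)$ and $(-\infty,0)$. Then $\pi_{A^+\cup\{j\}}=\sigma_-/(\sigma_++\sigma_-)$, and the limiting variance of $\sqrt t\,[\bar y_t]_j$ is $\sigma_+\sigma_-$.

## 4 Online Statistical Inference

In setting (II), $\bar\Xi^\star$ depends on the solution of a $k$-dimensional stationary Fokker–Planck equation. Random scaling avoids computing it. We first need a functional version of Theorem 3.6.

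**Theorem 4.1.** In each of the settings (I)–(III), under $\mathbb P_{\mathcal E}$,
$$\frac1{\sqrt t}\sum_{i=0}^{\lfloor rt\rfloor-1}(z_i-z^\star)\Longrightarrow(\bar\Xi^\star)^{1/2}W_n(r),\qquad r\in[0,1].$$

Our main result follows.

**Theorem 4.2.** In each of the settings (I)–(III), the convergence (3) holds under $\mathbb P_{\mathcal E}$ for every $w$ with $w^\top\bar\Xi^\star w>0$.

By Proposition 3.7, this includes every direction allowed in [5]. In setting (II) it also includes the normals of weakly active constraints.

**Corollary 4.3.** Let $U$ be the $(1-p/2)$-quantile of the limit in (3); for $p=0.05$, $U=6.747$ [1]. Under the conditions of Theorem 4.2,
$$\mathbb P_{\mathcal E}\Big(w^\top z^\star\in\Big[w^\top\bar z_t\pm U\sqrt{w^\top V_tw/t}\Big]\Big)\to1-p.\tag{7}$$

As in [5, 20], $V_t$ is computed online from the running sums $\sum i^2\bar z_i$ and $\sum i^2\bar z_i\bar z_i^\top$. With an unbiased solver, settings (I) and (II) use the same algorithm, so the user need not know whether strict complementarity holds.

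Corollary 4.3 concerns a fixed $\mathcal P$. At a degenerate solution, $z^\star$ is not a differentiable functional of $\mathcal P$, which obstructs regular estimation [14]. We therefore do not claim that (7) is locally uniform. Theorem 3.5 offers a remedy.

For each working set $A$, list in order the numbers $w^\top(z_i+q_i)$ with $i<t$ and $A_i=A$. Let $n_A(t)$ be the length of this list. Compute the interval in (7) with the list in place of $(w^\top z_i)_{i<t}$, which takes a constant number of running sums per visited set. Let $\mathcal I_t$ be the convex hull of the intervals with $n_A(t)\ge\sqrt t$.

**Theorem 4.4.** In setting (II), suppose $w^\top\Omega(D_A)w>0$ for all $A\in\mathcal A^\star$. Then $\mathcal I_t$ has length $O_p(t^{-1/2})$ under $\mathbb P_{\mathcal E}$.

Moreover, let $h$ be bounded with $\mathbb Eh(\xi)=0$, and put $d\mathcal P_t=(1+h/\sqrt t)\,d\mathcal P$. Let $z_t^\star\to z^\star$ be KKT points of (1) under $\mathcal P_t$, and let $\mathbb P_t$ be the law of the first $t$ iterations with data from $\mathcal P_t$. Then
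$$\liminf_{t\to\infty}\mathbb P_t(w^\top z_t^\star\in\mathcal I_t)\ge(1-p)\,\mathbb P(\mathcal E).$$

## 5 An Example

Take $F(x;\xi)=\frac12(x-\xi)^2$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$, under the constraint $x\le0$. Then $z^\star=0$ and the constraint is weakly active. The $M$-estimator satisfies $\sqrt t\,\hat x_t\xrightarrow{d}\min(Z,0)$ with $Z$ standard normal. With the exact solver and $\bar\alpha_t=\beta_t$, our iteration reads
$$y_{t+1}=(1-\beta_t)y_t+\beta_t\xi_t,\qquad x_{t+1}=(1-\beta_t)x_t+\beta_t\xi_t\mathbf 1_{\{y_t<0\}}.$$
Both working sets have frequency $1/2$, and $\sqrt t\,\bar x_t\xrightarrow{d}\mathcal N(0,1/2)$. This limit has the same second moment as $\min(Z,0)$, but it is centered and Gaussian.

The example also shows that the truncated solver of [5] cannot be used in setting (II).

**Proposition 5.1.** In this example, use $\delta_t=0$ and the truncated solver with uniform coordinate sketches and any fixed $\tau\ge2$. Then $\sqrt t\,\|\bar z_t-z^\star\|\to\infty$ in $\mathbb P_{\mathcal E}$-probability.

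## 6 Conclusion and Future Work

Random scaling for AI-SSQP does not need equality constraints, strict complementarity, or an identified active set. An unbiased Newton step keeps the drift linear across kinks, and the varying noise covariance averages out.

Several questions remain open. Beyond equality constraints, we proved only local convergence. We make no efficiency claim at degenerate solutions, and the interval of Theorem 4.4 can be wide when $k$ is large, because it splits the data among $2^k$ working sets. Markovian data would need further work, since the working set would be correlated with the next observation.

## A Preparation Lemmas and Preliminaries

Besides textbook facts, we use three published results.

**(F1)** [15, Theorem VIII.3.33]. Let $\vartheta_i$ be square-integrable martingale differences. Suppose that, in probability, $t^{-1}\sum_{i<t}\mathbb E_i[\vartheta_i\vartheta_i^\top]$ tends to a constant $\Omega$, and $t^{-1}\sum_{i<t}\mathbb E_i[\|\vartheta_i\|^2\mathbf 1_{\{\|\vartheta_i\|>\epsilon\sqrt t\}}]\to0$ for each $\epsilon>0$. Then $t^{-1/2}\sum_{i<\lfloor rt\rfloor}\vartheta_i\Rightarrow\Omega^{1/2}W(r)$.

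**(F2)** [2]. Let $\mathbb R^k$ be a finite union of disjoint polyhedra. If the diffusion matrix is nonsingular and constant on each of them, and the drift is bounded and measurable, then the martingale problem is well posed.

**(F3)** [32, Theorem 2.5 and Proposition 2.8, stationary case]. Let a diffusion operator $L$ have Borel coefficients that are integrable under a probability measure $\mu$, and let $\int L\phi\,d\mu=0$ for all $\phi\in C_c^2$. Then, on any finite time interval, the martingale problem has a solution whose one-time marginals all equal $\mu$. Its conditional law given the starting point $v$ solves the martingale problem from $v$, for $\mu$-almost every $v$.

Fix a compact set $\mathcal M$ of nonsingular matrices that contains a neighborhood of $K(\mathcal D^\star)$.

**Lemma A.1.** For $K\in\mathcal M$, each solver returns $M(K)$ times the exact solution, where $M(K)$ depends only on $K$, $N$ and the sketches. Moreover:

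(a) $\sup_{K\in\mathcal M}\mathbb E\|M(K)\|^4<\infty$, and $K\mapsto M(K)$ is continuous in $L^2$.

(b) $\mathbb EM(K)$ is symmetric, Lipschitz in $K$, and has spectrum in $[\gamma,1]$ for some $\gamma>0$. It equals $I$ for the unbiased solvers.

*Proof.* The exact solver has $M=I$. For the others, let the columns of $O$ be an orthonormal basis of the range of $S$. A sketching step multiplies the error by $I-Q$, where
$$Q=K^\top O(O^\top KK^\top O)^{-1}O^\top K$$
is an orthogonal projection. This formula shows that $Q$ is Lipschitz on $\mathcal M$ uniformly in $S$, and that $Q\succeq K^\top SS^\dagger K/\|K\|^2$. Hence $\mathbb EQ\succeq\gamma I$ on $\mathcal M$ for some $\gamma\in(0,1)$.

Put $\rho=1-\gamma$, $C_0=I$ and $C_j=(I-Q_j)\cdots(I-Q_1)$. Then $\|C_j\|\le1$, and successive conditioning gives $\mathbb E\|C_j\|^2\le\mathbb E\|C_j\|_F^2\le n\rho^j$.

The truncated solver has $M=I-C_\tau$ and $\mathbb EM=I-(I-\mathbb EQ)^\tau$, which gives both claims. The debiased solver has
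$$M=\sum_{j\ge1}\ell_j^{-1}\mathbf 1_{\{N\ge j\}}(C_{j-1}-C_j),\qquad C_{j-1}-C_j=Q_jC_{j-1}.$$
The $j$th term is continuous in $K$ and has $L^4$ norm at most $\ell_j^{-3/4}(n\rho^{j-1})^{1/4}$. These bounds are summable, which proves (a). The mean telescopes to $I$. ∎

We now localize. Put $b_t=\|\hat B_t-H^\star\|$. For small $\nu>0$ and large $t_0$, let
$$T=\inf\{t\ge t_0:\|\omega_t\|>\nu\ \text{ or }\ b_t>\nu\ \text{ or }\ \Delta_t\ne0\},\qquad\mathbf 1_t=\mathbf 1_{\{T>t\}},\qquad\mathcal E_{t_0}=\{T=\infty\}.$$
The indicator $\mathbf 1_t$ is $\mathcal F_{t-1}$-measurable. We take $t_0$ so large that $\delta_{t_0}\le\nu$ and $\beta_{t_0}\le1$. We take $\nu$ so small that (6) applies and $K(D(y))\in\mathcal M$ for $\|y-y^\star\|\le2\nu$, and that $x_t\in\mathcal X$ and $K_t\in\mathcal M$ for $t_0\le t<T$. In setting (I) and for nonlinear programs, we also require $D(y)\in\mathcal D^\star$ on that ball. From now on, time indices and sums start at $t_0$.

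**Lemma A.2.** On $\{T>t\}$, let $\Gamma_t=\mathbb E_t\Gamma(D_t)$ and $\theta_t=q_t-\mathbb E_tq_t$. Then
$$q_t=-\Gamma_t\omega_t+\theta_t+e_t,\qquad\|e_t\|\le C(\|\omega_t\|^2+b_t\|\omega_t\|+\delta_t^2).\tag{A.1}$$
There are bounded deterministic functions $\varphi$ and $\varpi$, tending to $0$ at $\infty$ and at $0$ respectively, such that for all $R\ge0$,
$$\mathbb E_t[\|\theta_t\|^2\mathbf 1_{\{\|\theta_t\|>R\}}]\le\varphi(R),\qquad\|\mathbb E_t[\theta_t\theta_t^\top]-\mathbb E_t\Omega(D_t)\|\le\varpi(\|\omega_t\|+b_t+\delta_t).\tag{A.2}$$

*Proof.* Apply (6) at $y_t^\circ$. Up to errors of order $\|\omega_t\|^2+\delta_t^2$,
$$s_t-c(x^\star)=D_t(y_t-y^\star),\qquad\lambda_t-\lambda^\star=(I-D_t)(y_t-y^\star).$$
Let $\Phi_t$ be $\bar\Phi_t$ with $\nabla f(x_t)$ in place of the stochastic gradient. Taylor expansion in $x$ gives
$$\Phi_t=K(D_t)\omega_t+O(\|\omega_t\|^2+\delta_t^2).\tag{A.3}$$
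Also $\|K_t-K(D_t)\|\le C(b_t+\|\omega_t\|)$. Given $\mathcal F_{t-1}$ and $u_t$, the matrix $M(K_t)$ is independent of $\xi_t$. So the conditional mean of $q_t$ is $-\mathbb E[M(K)]K^{-1}\Phi_t$, evaluated at $K=K_t$. Lemma A.1(b) and (A.3) now give (A.1).

Next, $\|q_t\|\le C\|M(K_t)\|\,Y(\xi_t)$, where $Y(\xi)=1+\|\nabla F(x^\star;\xi)\|+\sup_{\mathcal X}\|\nabla^2F(\cdot;\xi)\|$ is square integrable. The two factors are conditionally independent, and the first has a bounded fourth moment. If their product exceeds $R$, one of them exceeds $\sqrt R$. This gives the tail bound for $q_t$, and hence for $\theta_t$.

Finally, let
$$q_t^\star=-M(K(D_t))K(D_t)^{-1}\big(\nabla F(x^\star;\xi_t)-\nabla f(x^\star),\,0\big),$$
computed with the same solver randomness as $q_t$. It has conditional mean zero and conditional covariance $\mathbb E_t\Omega(D_t)$. Lemma A.1(a), (A.3) and Assumption 3.2 show that $\mathbb E_t\|q_t-q_t^\star\|^2\to0$ uniformly as $\|\omega_t\|+b_t+\delta_t\to0$. This proves the second bound. ∎

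With $r_t=e_t+(\bar\alpha_t/\beta_t-1)q_t$, the recursion on $\{T>t\}$ is
$$\omega_{t+1}=\omega_t+\beta_t(-\Gamma_t\omega_t+\theta_t+r_t).\tag{A.4}$$

**Lemma A.3.** For $\nu$ small enough and any solver,
$$\mathbb E[\mathbf 1_t(\|\omega_t\|^2+b_t^2)]=O(\beta_t),\qquad\mathbb E[\mathbf 1_t(\|e_t\|+\|r_t\|)]=o(t^{-1/2}).$$
Up to null sets, $\mathcal E_{t_0}$ increases to $\mathcal E$ as $t_0\to\infty$.

*Proof.* Put $\epsilon_t=\delta_t^2+\chi_t/\beta_t=o(t^{-1/2})$. On $\{T>t\}$, Lemma A.2 and $\Gamma_t\succeq\gamma I$ give
$$\mathbb E_t\|\omega_{t+1}\|^2\le\{1-(2\gamma-C\nu)\beta_t\}\|\omega_t\|^2+C\beta_t\epsilon_t\|\omega_t\|+C\beta_t^2,$$
where $C$ does not depend on $\nu$ or $t_0$. Take $C\nu\le\gamma/2$. Young's inequality and $\epsilon_t^2=O(\beta_t)$ yield
$$\mathbb E_t\|\omega_{t+1}\|^2\le(1-\gamma\beta_t)\|\omega_t\|^2+C\beta_t^2\quad\text{on }\{T>t\}.\tag{A.5}$$
Since $\mathbf 1_{t+1}\le\mathbf 1_t$ and $\beta_t-\beta_{t+1}=o(\beta_t^2)$, induction gives $\mathbb E[\mathbf 1_t\|\omega_t\|^2]=O(\beta_t)$.

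For $t_0\le t\le T$,
$$b_t\le\frac{t_0}tb_{t_0}+\Big\|\frac1t\sum_{i<t}\mathbf 1_i\{\nabla^2F(x_i;\xi_i)-\nabla^2f(x_i)\}\Big\|+\frac Ct\sum_{i<t}\mathbf 1_i(\|\omega_i\|+\delta_i^2).\tag{A.6}$$
On $\{T>t\}$, the three terms have $L^2$ norms $O(1/t)$, $O(t^{-1/2})$ and $O(\sqrt{\beta_t})$. This proves the first bound. The second expectation is then $O(\beta_t+\epsilon_t)$ by (A.1).

The Robbins–Siegmund theorem, applied to (A.5), shows that on $\mathcal E_{t_0}$ the norm $\|\omega_t\|$ converges and $\sum\beta_t\|\omega_t\|^2<\infty$. Thus $\mathcal E_{t_0}\subset\mathcal E$. Conversely, on $\mathcal E$ the martingale strong law gives $\hat B_t\to H^\star$, and $\Delta_t$ eventually vanishes. So $\mathcal E_{t_0}$ occurs for all large $t_0$. ∎

Consequently $\mathbb P(\cdot\mid\mathcal E_{t_0})\to\mathbb P_{\mathcal E}$ in total variation. **It suffices to prove each limit statement under $\mathbb P'=\mathbb P(\cdot\mid\mathcal E_{t_0})$, for fixed large $t_0$.** We write $\mathbb E'$ for the corresponding expectation and note that $\mathbb E'|X|\le C\,\mathbb E[\mathbf 1_t|X|]$ for every $t$. The conditional expectations $\mathbb E_t$ always refer to $\mathbb P$.

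**Lemma A.4.** Let $\mathbf 1_i\vartheta_i$ be martingale differences satisfying the tail bound in (A.2). Suppose $t^{-1}\sum_{i<t}\mathbb E_i[\vartheta_i\vartheta_i^\top]$ tends to a constant $\Omega$ in $\mathbb P'$-probability. Then $t^{-1/2}\sum_{i<\lfloor rt\rfloor}\vartheta_i\Rightarrow\Omega^{1/2}W(r)$ under $\mathbb P'$.

*Proof.* For $i\ge T$, replace $\vartheta_i$ by fresh independent $\mathcal N(0,\Omega)$ vectors. The new sequence satisfies the hypotheses of (F1) on the whole probability space. Its terms after a fixed time $l$ also satisfy them under $\mathbb P(\cdot\mid T>l)$, and the earlier terms are negligible. These measures converge to $\mathbb P'$ in total variation as $l\to\infty$. On $\mathcal E_{t_0}$, nothing was replaced. ∎

## B Proofs of Main Theorems

### B.1 Proof of Proposition 3.4

Choose $\nu'\le\nu$ so that, for large $t_0$, the last term of (A.6) is at most $\nu/3$ as long as $\|\omega_i\|\le\nu'$. Let $T'=T\wedge\inf\{t\ge t_0:\|\omega_t\|>\nu'\}$, and condition on $\mathcal F_{t_0-1}$.

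By (A.5), $\|\omega_{t\wedge T'}\|^2+C\sum_{i\ge t}\beta_i^2$ is a nonnegative supermartingale. Hence $\sup_t\|\omega_{t\wedge T'}\|>\nu'$ has probability at most $C(\|\omega_{t_0}\|^2+t_0^{1-2\beta})$. By the Hájek–Rényi inequality, the middle term of (A.6) ever exceeds $\nu/3$ with probability at most $C/t_0\le Ct_0^{1-2\beta}$. Outside these two events no stopping condition can be met. Thus $T'=\infty$, and $\mathcal E$ occurs by Lemma A.3. ∎

### B.2 Proof of Theorem 3.5

Put $v_i=[\omega_i]_{\mathcal J}/\sqrt{\beta_i}$ and $\eta_i=-[\Gamma_i\omega_i]_{\mathcal J}/\sqrt{\beta_i}$. Let $\mu_t$ be the empirical distribution of $v_{t_0},\dots,v_{t-1}$. Before time $T$ we have $A_i=A(v_i)$. The next two lemmas are proved in Appendix C.

**Lemma B.1.** Consider a nonlinear program with $\delta_t=0$ and any solver. If $\phi\in C^3$ has bounded derivatives of orders one to three, then
$$\mathbb E'\Big|\frac1t\sum_{i<t}\Big\{\tfrac12\operatorname{Tr}(a(v_i)\nabla^2\phi(v_i))+\eta_i^\top\nabla\phi(v_i)\Big\}\Big|\to0.\tag{B.1}$$
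If also $\min_va_{jj}(v)>0$, then for all $\epsilon>0$,
$$\limsup_{t\to\infty}\mathbb E'\mu_t\{v:|v_j|\le\epsilon\}\le C\epsilon.\tag{B.2}$$

**Lemma B.2.** Suppose $a(v)\succ0$ for all $v$. Then at most one probability measure with finite first moment satisfies $\int L\phi\,d\mu=0$ for all $\phi\in C_c^2$. Such a measure charges every open orthant.

We first check that $a\succ0$. Since $\mathbb EM=I$, we have $\Omega(D_A)\succeq\Xi(D_A)$. Let $w$ be supported on the coordinates $\mathcal J$, with $w^\top\Xi(D_A)w=0$. The kernel of $\Sigma^\star$ is $\{0\}\times\mathbb R^m$, so for some $b$,
$$w=K(D_A)^\top(0,b)=(G^{\star\top}b,-D_Ab).\tag{B.3}$$
The second block shows that $b$ vanishes on the inactive constraints. The first block and LICQ then give $b=0$. Hence $w=0$.

By Lemma A.3, $\sup_t\mathbb E'\int\|v\|^2d\mu_t<\infty$. So the laws of the random measures $\mu_t$ are tight for the weak topology. Let $\mu$ be a subsequential limit in distribution. Lower semicontinuity and (B.2) give
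$$\mathbb E\int\|v\|^2d\mu<\infty,\qquad\mathbb E\,\mu\{|v_j|<\epsilon\}\le C\epsilon.$$
Thus, almost surely, $\mu$ has a finite second moment and does not charge the coordinate hyperplanes.

For $\phi\in C_c^\infty$, the function $L\phi$ is bounded and continuous off these hyperplanes. Integration against $L\phi$ is therefore weakly continuous at almost every realization of $\mu$. Since the solver is unbiased, $\eta_i=-v_i$, and (B.1) gives $\int L\phi\,d\mu=0$ almost surely. Using a countable dense family on each ball, this holds simultaneously for all $\phi\in C_c^2$.

This proves that $\mu^\star$ exists. By Lemma B.2 it is unique, so $\mu=\mu^\star$ almost surely and $\mu_t\to\mu^\star$ weakly in probability. Each orthant is a $\mu^\star$-continuity set of positive mass, which completes the proof. ∎

### B.3 Proof of Theorems 3.6 and 4.1

In all three settings, $\Gamma_t=\Gamma$ before time $T$. Put $\bar\Omega=\int\Omega\,d\pi$. We prove three claims under $\mathbb P'$.

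**• (a) We have $t^{-1/2}\sum_{i<\lfloor rt\rfloor}\theta_i\Rightarrow\bar\Omega^{1/2}W_n(r)$.** By (A.2) and Lemmas A.3 and A.4, it suffices to show that $t^{-1}\sum_{i<t}\mathbb E_i\Omega(D_i)\to\bar\Omega$ in probability. This is immediate in (I) and follows from Theorem 3.5 in (II).

In (III), write $y_i^\circ=y^\star+\delta_i\{u_i+(y_i-y^\star)/\delta_i\}$. Translating the uniform law on the ball by a vector $b$ changes it by at most $C\|b\|$ in total variation. Therefore
$$\big\|\mathbb E_i\Omega(D_i)-\mathbb E_u\Omega(D(y^\star+\delta_iu))\big\|\le C\|\omega_i\|/\delta_i.$$
The right side has $\mathbb P'$-mean $O(\sqrt{\beta_i}/\delta_i)\to0$. By dominated convergence, $\mathbb E_u\Omega(D(y^\star+\delta_iu))\to\bar\Omega$. This proves (a).

**• (b) The remainder is negligible.** Put $g_l=\omega_l/\beta_l$. Dividing (A.4) by $\beta_t$ and summing by parts gives
$$X_l:=g_l+\sum_{i<l}\Gamma_i\omega_i=\sum_{i<l}\theta_i+R_l,\qquad R_l=g_{t_0}+\sum_{i<l}r_i+\sum_{t_0<i\le l}(\beta_i^{-1}-\beta_{i-1}^{-1})\omega_i.\tag{B.4}$$
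By Lemma A.3,
$$\mathbb E'\max_{l\le t}\|R_l\|\le C+o(\sqrt t)+C\sum_{i\le t}i^{\beta/2-1}=o(\sqrt t).$$
Thus $X_{\lfloor rt\rfloor\vee t_0}/\sqrt t$ has the continuous limit found in (a).

**• (c) We have $\max_{l\le t}\|g_l\|=o_p(\sqrt t)$.** By (B.4),
$$g_{l+1}=(I-\beta_l\Gamma)g_l+X_{l+1}-X_l.$$
Unroll this from time $s$ in an orthonormal eigenbasis of $\Gamma$. In each coordinate, the increments of $X$ receive nondecreasing weights in $[0,1]$. Abel's inequality gives
$$\|g_l\|\le\|g_s\|+\sqrt n\max_{s\le i\le l}\|X_l-X_i\|,\qquad s\le l.$$
Fix an integer $J$, and let $s$ be the last point of the grid $\{t_0\vee\lfloor jt/J\rfloor:0\le j<J\}$ that does not exceed $l$. At each grid point, Lemma A.3 gives $\|g_s\|=O_p(\beta_t^{-1/2})=o_p(\sqrt t)$. After division by $\sqrt t$, the second term is at most $\sqrt n$ times the modulus of continuity of the rescaled $X$ at scale $2/J$. Letting $t\to\infty$ and then $J\to\infty$ proves (c).

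Together, (a)–(c) and (B.4) give $t^{-1/2}\sum_{i<\lfloor rt\rfloor}\omega_i\Rightarrow\Gamma^{-1}\bar\Omega^{1/2}W_n(r)$. The iterates before $t_0$ are negligible. This is Theorem 4.1, and $r=1$ gives Theorem 3.6. ∎

### B.4 Proof of Proposition 3.7

(a) Since $\mathbb EM=\Gamma$,
$$\Omega=\Gamma\Xi\Gamma+\mathbb E[(M-\Gamma)\Xi(M-\Gamma)^\top].$$
This gives the inequality, and equality for the exact solver. For the debiased solver,
$$M-I=\sum_{j>\tau}(\ell_j^{-1}\mathbf 1_{\{N\ge j\}}-1)Q_jC_{j-1}.$$
Its $L^2$ norm is at most $\sum_{j>\tau}(j/\tau)(n\rho^{j-1})^{1/2}\le C\rho^{\tau/2}$.

(b) The equivalence is the computation (B.3), which is valid for any $D\in\mathcal D^\star$. For the last claim take $D=D_{A^+}$, which has positive $\pi$-mass. Then $Db=0$ means that $b$ is supported on $A^+$. Now apply (a).

(c) The function $E(v)=\exp(-v^2/a(v))$ is continuously differentiable, and $(L\phi)E/a=\frac12(\phi'E)'$. Hence $\mu^\star$ has density proportional to $E/a$. The two half-lines have masses proportional to $1/\sigma_+$ and $1/\sigma_-$. The variance is $(\sigma_-\sigma_+^2+\sigma_+\sigma_-^2)/(\sigma_++\sigma_-)=\sigma_+\sigma_-$. ∎

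### B.5 Proof of Theorem 4.2 and Corollary 4.3

Let $Z_t(r)=t^{-1/2}\sum_{i=0}^{\lfloor rt\rfloor-1}w^\top\omega_i$. The numerator in (3) is $Z_t(1)$, and
$$w^\top V_tw=\frac1t\sum_{i=1}^t\{Z_t(i/t)-(i/t)Z_t(1)\}^2=\int_0^1\{Z_t(r)-rZ_t(1)\}^2dr+O\big(t^{-1}\sup_r Z_t(r)^2\big).$$
By Theorem 4.1, $Z_t\Rightarrow\sigma W_1$ with $\sigma^2=w^\top\bar\Xi^\star w>0$. The limiting integral is almost surely positive, so the continuous mapping theorem applies, and $\sigma$ cancels. The limit law is symmetric and continuous, which gives the corollary. ∎

### B.6 Proof of Theorem 4.4

Put $\psi=(\mathbb E[h(\xi)\nabla F(x^\star;\xi)],0)$ and $m_A=-w^\top K(D_A)^{-1}\psi$. Fix $A\in\mathcal A^\star$.

By (A.1) with $\Gamma_i=I$, we have $z_i+q_i-z^\star=\theta_i+e_i$, and Lemma A.3 gives $\sum_{i<t}\|e_i\|=o_p(\sqrt t)$. Since the solver is unbiased, on $\{A_i=A\}$,
$$\mathbb E_i[h(\xi_i)\,w^\top\theta_i]=-w^\top K_i^{-1}\big(\mathbb E_i[h(\xi_i)\nabla F(x_i;\xi_i)],0\big)=m_A+O(\|\omega_i\|+b_i).$$
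Apply Lemma A.4 and Theorem 3.5 to the pairs $(\mathbf 1_{\{A_i=A\}}w^\top\theta_i,\ h(\xi_i))$. Under $\mathbb P_{\mathcal E}$, their rescaled partial sums converge to a Brownian motion $(X,Z)$ with
$$\operatorname{var}X(1)=\pi_Aw^\top\Omega(D_A)w>0,\qquad\operatorname{var}Z(1)=\mathbb Eh^2,\qquad\operatorname{cov}(X(1),Z(1))=\pi_Am_A.$$

By Theorem 3.5 and monotonicity, $n_A(\lfloor rt\rfloor)/t\to\pi_Ar$ uniformly in $r$, in probability. So the time of the $\lfloor rn_A(t)\rfloor$th visit to $A$, divided by $t$, tends uniformly to $r$. Writing $\zeta_1,\zeta_2,\dots$ for the list of $A$, we obtain
$$t^{-1/2}\sum_{l=1}^{\lfloor rn_A(t)\rfloor}(\zeta_l-w^\top z^\star)\Rightarrow X(r).\tag{B.5}$$
The interval for $A$ therefore lies within $O_p(t^{-1/2})$ of $w^\top z^\star$. Sets outside $\mathcal A^\star$ are visited finitely often on $\mathcal E$. This proves the length bound.

For coverage, it suffices to consider subsequences along which $D(y_t^\star)=D_A$ for a fixed $A\in\mathcal A^\star$. The perturbed KKT equation reads $\Phi(z_t^\star)+t^{-1/2}(\psi+o(1))=0$. The expansion (A.3), with zero radius, holds at any point near $z^\star$. It gives $\sqrt t\,w^\top(z_t^\star-z^\star)\to m_A$. Centering (B.5) at $w^\top z_t^\star$ thus changes the limit to $\tilde X(r)=X(r)-\pi_Am_Ar$.

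Let $\mathcal T_t$ be the random scaling statistic of this recentered list, and let $\mathcal T$ be the functional in (3) evaluated at $\tilde X$. The likelihood ratio is $\Lambda_t=\prod_{i=0}^{t-1}(1+h(\xi_i)/\sqrt t)$. Expanding its logarithm shows that, under $\mathbb P_{\mathcal E}$,
$$(\mathcal T_t,\Lambda_t)\xrightarrow{d}(\mathcal T,\Lambda),\qquad\Lambda=\exp\{Z(1)-\mathbb Eh^2/2\}.$$
The portmanteau theorem for nonnegative lower semicontinuous functions gives
$$\liminf\mathbb P_t(w^\top z_t^\star\in\mathcal I_t)\ge\liminf\mathbb E\big[\mathbf 1_{\mathcal E}\Lambda_t\mathbf 1_{\{|\mathcal T_t|<U,\ n_A(t)\ge\sqrt t\}}\big]\ge\mathbb P(\mathcal E)\,\mathbb E[\Lambda\mathbf 1_{\{|\mathcal T|<U\}}].$$
By the Cameron–Martin formula, $\tilde X$ is a driftless Brownian motion under the measure with density $\Lambda$. The last expectation is therefore $1-p$. ∎

### B.7 Proof of Proposition 5.1

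Use subscripts $+$ and $-$ for $y\ge0$ and $y<0$. Then
$$K_+=\begin{pmatrix}1&1\\1&0\end{pmatrix},\qquad K_-=\begin{pmatrix}1&0\\1&-1\end{pmatrix},\qquad\Gamma_\pm=I-4^{-\tau}\begin{pmatrix}1&\mp1\\\mp1&3\end{pmatrix}^{\tau}.$$
The matrix $\Gamma_+-\Gamma_-$ has zero diagonal and nonzero off-diagonal entries, so it is nonsingular.

Both values of $a$ are positive. Indeed, for the right-hand side $(1,0)$, the solver returns $(\frac12,\frac12)$ with positive probability. For $K_+$, this happens when every sketch selects the first row. For $K_-$, it happens when the first sketch selects the first row and all later ones select the second.

Identity (B.4) and the bound on $R_l$ hold for any solver. With Lemmas A.2 and A.3, they give
$$\Gamma_-\sum_{i<t}\omega_i+(\Gamma_+-\Gamma_-)\sum_{i<t}\omega_i\mathbf 1_{\{y_i\ge0\}}=\sum_{i<t}\Gamma_i\omega_i=O_p(\sqrt t).$$
Since $|y|=2y\mathbf 1_{\{y\ge0\}}-y$, it follows that
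$$\sum_{i<t}|y_i|\le C\Big\|\sum_{i<t}\omega_i\Big\|+O_p(\sqrt t).$$
On the other hand, (B.2) and Markov's inequality show that, with probability at least $1-C\epsilon-o(1)$, at least half of the $v_i$ exceed $\epsilon$ in absolute value. In that case $\sum_{i<t}|y_i|\ge\epsilon\sqrt{\beta_t}\,(t-t_0)/2$. Since $t\beta_t\to\infty$ and $\epsilon$ is arbitrary, the claim follows. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma B.1

On $\{T>i\}$, put $\tilde v_{i+1}=v_i+\sqrt{\beta_i}\,[\theta_i]_{\mathcal J}+\beta_i\eta_i$. By (A.4),
$$v_{i+1}=\sqrt{\beta_i/\beta_{i+1}}\,\big(\tilde v_{i+1}+\sqrt{\beta_i}\,[r_i]_{\mathcal J}\big).$$
Lemma A.3 shows that $\mathbf 1_iv_i$ and $\mathbf 1_i\eta_i$ are bounded in $L^2$. Since $\beta<1$, it also gives
$$\mathbb E[\mathbf 1_i\|v_{i+1}-\tilde v_{i+1}\|]=O\big(1/i+\sqrt{\beta_i/i}\big)=o(\beta_i).$$

Expand $\phi(\tilde v_{i+1})$ to second order around $v_i$. The increment is $\sqrt{\beta_i}\,\kappa_i$, with $\kappa_i=[\theta_i-\Gamma_i\omega_i]_{\mathcal J}$. The Taylor remainder is at most $C\beta_i\|\kappa_i\|^2\min\{1,\sqrt{\beta_i}\|\kappa_i\|\}$, whose conditional mean is $o(\beta_i)$ by the tail bound in (A.2). By (A.2) and Lemma A.3, $\mathbf 1_i\{\mathbb E_i[\kappa_i\kappa_i^\top]-a(v_i)\}\to0$ in $L^1$.

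Let $L_i$ denote the summand in (B.1). We have shown that
$$\mathbf 1_i\frac{\phi(v_{i+1})-\phi(v_i)}{\beta_i}=\mathbf 1_iL_i+\vartheta_i+o_{L^1}(1),\qquad\vartheta_i=\mathbf 1_i\frac{\phi(\tilde v_{i+1})-\mathbb E_i\phi(\tilde v_{i+1})}{\beta_i}.$$
The $\vartheta_i$ are martingale differences, and $\mathbb E\vartheta_i^2\le C/\beta_i$ because $\phi$ is Lipschitz. Their average over $i<t$ thus has second moment $O(1/(t\beta_t))\to0$.

On $\mathcal E_{t_0}$ all the indicators equal one. Summation by parts and $\sup_i\mathbb E'|\phi(v_i)|<\infty$ show that the average of the left side has $L^1(\mathbb P')$ norm $O(1/(t\beta_t))\to0$. This proves (B.1).

For (B.2), take a smooth $\phi$ that depends only on $v_j$, with
$$\mathbf 1_{[-\epsilon,\epsilon]}\le\phi''\le\mathbf 1_{[-2\epsilon,2\epsilon]},\qquad\phi'(0)=0.$$
Then $|\phi'|\le2\epsilon$, so
$$L_i\ge\tfrac12(\min a_{jj})\,\mathbf 1_{\{|[v_i]_j|\le\epsilon\}}-2\epsilon\|\eta_i\|.$$
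Average over $i$, and use (B.1) together with $\sup_i\mathbb E'\|\eta_i\|<\infty$. ∎

### C.2 Proof of Lemma B.2

Each coordinate of a solution of the martingale problem has a quadratic variation whose density is bounded below. By the occupation formula, solutions spend no time on the coordinate hyperplanes, so the values of $a$ there are irrelevant.

By (F2), the martingale problem is well posed when the drift is truncated outside any ball. The drift is linear and $a$ is bounded, so there is no explosion. Localization [29, Chapter 10] gives well-posedness for $L$, and hence a Markov process $(Y_s)$ with laws $\mathbb Q_v$. By (F3), any $\mu$ as in the lemma is invariant for this process.

Fix an open orthant $\mathcal O$ and a starting point $v$. For any constant vector $b$, Girsanov's theorem gives a law, equivalent to $\mathbb Q_v$ on $[0,1]$, under which the drift is $b-Y_s$. Under that law,
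$$Y_1=e^{-1}v+(1-e^{-1})b+\int_0^1e^{s-1}a(Y_s)^{1/2}\,dW_k(s).$$
The second moment of the integral is bounded independently of $b$. Taking $b$ far inside $\mathcal O$ and applying Chebyshev's inequality shows that $\mathbb Q_v(Y_1\in\mathcal O)>0$.

Inside $\mathcal O$, the process is a nondegenerate Ornstein–Uhlenbeck process. When killed on leaving this connected open set, it has a strictly positive transition density. Hence $\mathbb Q_v(Y_2\in B)>0$ for every $v$ and every Borel set $B\subset\mathcal O$ of positive Lebesgue measure.

The time-two kernel is therefore irreducible with respect to Lebesgue measure on $\mathcal O$, so it has at most one invariant probability measure. Finally, invariance gives $\mu(\mathcal O)=\int\mathbb Q_v(Y_1\in\mathcal O)\,\mu(dv)>0$. ∎
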